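# Hoffman moduli of the argmin mapping in linear optimization: exact formulae and thresholds of approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Hoffman modulus of the optimal set mapping of a linear program at a nominal parameter, under right-hand side, canonical and objective perturbations. The first two cases were left open by Camacho, Cánovas and Parra. The formulae hold for every solvable program and every norm on the variables. We then establish how accurately these moduli can be computed, for rational data of encoding length $L$ and the maximum norm. Under right-hand side or canonical perturbations, approximation within $2^{L^{1-\varepsilon}}$ is NP-hard, even for nondegenerate programs with a bounded feasible set. The same factor is NP-hard for the Lipschitz upper semicontinuity modulus, even with a unique solution and a Slater point. Under objective perturbations with a unique solution, the threshold is exactly $2$: the factor $2+\varepsilon$ is attainable in polynomial time, and the factor $2-\varepsilon$ is NP-hard.

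**Keywords:** Hoffman modulus; Lipschitz upper semicontinuity; argmin mapping; linear programming; hardness of approximation

**Mathematics Subject Classifications:** 90C31; 49J53; 90C05; 68Q17

## 1. Introduction and motivation

This paper determines the Hoffman moduli of the optimal set (argmin) mapping of the linear program

$$\pi:\qquad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\}, \tag{1}$$

and the accuracy with which they can be computed. The matrix $A$ with rows $a_t'$ is fixed, and $\pi=(c,b)$ is the parameter. The variable $x\in\mathbb R^n$ is measured in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and the parameter in the norm $\max\{\|c\|_*,\|b\|_\infty\}$.

Let $\mathcal F(b)$ and $\mathcal F^{op}(\pi)$ be the feasible and optimal sets of (1). Fix a nominal parameter $\bar\pi=(\bar c,\bar b)$ with $S:=\mathcal F^{op}(\bar\pi)\neq\emptyset$. The mappings

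$$\mathcal F^{op},\qquad \mathcal F^{op}_{\bar c}:=\mathcal F^{op}(\bar c,\cdot),\qquad \mathcal F^{op}_{\bar b}:=\mathcal F^{op}(\cdot,\bar b)$$

describe canonical, right-hand side (RHS) and objective perturbations, respectively. The *Hoffman modulus* of a multifunction $\mathcal G$ at $\bar y$ is

$$\operatorname{Hof}\mathcal G(\bar y):=\sup_{(y,x)\in\operatorname{gph}\mathcal G}\frac{d(x,\mathcal G(\bar y))}{d(y,\bar y)}=\sup_x\frac{d(x,\mathcal G(\bar y))}{d(\bar y,\mathcal G^{-1}(x))}. \tag{2}$$

For our mappings, it is the best constant that converts the backward error of a point (the smallest perturbation making it optimal) into a bound on its distance to $S$. Restricting the first supremum to $d(y,\bar y)\le\varepsilon$ and letting $\varepsilon\downarrow0$ gives the Lipschitz upper semicontinuity modulus $\operatorname{Lipusc}\mathcal G(\bar y)$.

The two moduli coincide for $\mathcal F$, whose graph is convex [2]. Camacho, Cánovas and Parra [1] computed $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ by means of a local directional convexity property. They showed that the Hoffman modulus can be larger, and posed the computation of $\operatorname{Hof}\mathcal F^{op}(\bar\pi)$ and $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)$ as an open problem [1, Section 5.1]. With Gfrerer, they later found the supremum of $\operatorname{Hof}\mathcal F^{op}_{\bar c}(b)$ over all $b$ [3]. The modulus at a given $\bar b$ is raised again in [3, Section 6.2], where it is observed that calmness moduli do not suffice to express it. Extensions of the result of [1] on $\operatorname{Lipusc}$ can be found in [4].

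**Remark 1.1.** Theorem 3.1 solves this problem. Each of the two Hoffman moduli, and also the modulus computed in [1], equals

$$\max_{x\in\mathcal E^{op}(\bar\pi)}\ \max_D\ d_*\big(0_n,\,N(x)\setminus C_D(x)\big)^{-1}.$$

Here $\mathcal E^{op}(\bar\pi)$ is the finite set of optimal points used in [1], $N(x)$ is the normal cone to $S$ at $x$, and $C_D(x)$ is an explicit polytope. The three moduli differ only in the family of index sets $D$ over which the maximum is taken.

Point-based formulae are sought in order to compute the moduli, but they enumerate exponentially many index sets. Our main results show what can be achieved without this enumeration. They concern rational data of encoding length $L$, the maximum norm on $\mathbb R^n$, and any fixed $\varepsilon\in\,]0,1[$.

* **RHS and canonical perturbations (Theorem 4.1).** It is NP-hard to distinguish $\operatorname{Hof}=\operatorname{Lipusc}$ from $\operatorname{Hof}>2^{L^{1-\varepsilon}}\operatorname{Lipusc}$. This holds even for nondegenerate programs, where $\operatorname{Lipusc}$ is the norm of one inverse matrix. The moduli can be evaluated in time $L^{O(n)}$, and under the Exponential Time Hypothesis (ETH) the exponent cannot be lowered to $o(n)$.
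* **Lipschitz upper semicontinuity (Theorem 4.1 and Proposition 4.1).** For programs with a unique solution and a Slater point, approximating $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ within $2^{L^{1-\varepsilon}}$ is NP-hard. One linear program approximates it within $1+2\chi$, where $\chi$ is the normalized inverse sharpness of the minimum, and the factor $\chi^{1-\varepsilon}$ is NP-hard.
* **Objective perturbations (Theorem 5.1).** For programs with a unique solution, $\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)$ can be approximated within $2+\varepsilon$ in polynomial time, and approximating it within $2-\varepsilon$ is NP-hard.

The closest hardness results that we know concern other quantities. Khachiyan [6] and Tunçel [7] proved exponential inapproximability for matrix condition measures, which are related to the global Hoffman constants studied in [8]. A single ill-conditioned basis makes those measures large, but it need not make (2) large, because it may be optimal only on a thin set of parameters. Hladík [9] proved NP-hardness for a worst-case derivative of the optimal value. Wei, Théra and Yao [10] studied the complexity of error bounds for linear inequalities.

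Section 2 collects notation and known results, and Section 3 derives the formulae. Sections 4 and 5 treat their approximation, and Section 6 concludes.

## 2. Preliminaries

We use the conventions $0/0=0$, $a/0=+\infty$ for $a>0$, $a/(+\infty)=0$, $d(\cdot,\emptyset)=+\infty$ and $\operatorname{cone}\emptyset=\{0_n\}$. The distance induced by $\|\cdot\|_*$ is $d_*$.

### 2.1. Index sets and the Lipschitz upper semicontinuity modulus

For $x\in\mathcal F(\bar b)$, put $s_t(x):=\bar b_t-a_t'x$ and $T(x):=\{t:s_t(x)=0\}$. With $X:=\operatorname{span}\{a_t,\ t\in T\}$, the sets

$$\mathcal E(\bar b):=\operatorname{extr}(\mathcal F(\bar b)\cap X),\qquad \mathcal E^{op}(\bar\pi):=\operatorname{extr}(S\cap X)$$

are finite and nonempty. Since $\bar c\in X$, the set $S$ is invariant under translations by $\ker A$. Its recession cone is $S_\infty:=\{h:Ah\le0,\ \bar c'h=0\}$.

For $D\subset T$ define

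$$\delta_D:=d_*\big(-\bar c,\operatorname{cone}\{a_t,\ t\in D\}\big),\qquad f_D(z):=\max\{0;\ a_t'z-\bar b_t,\ t\in T;\ \bar b_t-a_t'z,\ t\in D\}.$$

The functions $f_D$ come from the local theory; see [5]. We need three families of index sets, $\mathcal M_{\bar\pi}\subset\mathcal M_{\bar c}\subset\mathcal I$:

* $\mathcal I$ consists of the sets $D$ for which $\{a_t,\ t\in D\}$ is linearly independent, including $D=\emptyset$.
* $\mathcal M_{\bar c}$ consists of the inclusion-minimal sets with $\delta_D=0$.
* $\mathcal M_{\bar\pi}$ consists of the members of $\mathcal M_{\bar c}$ contained in $T(x)$ for some (equivalently, every) $x\in S$.

**Theorem 2.1** ([1, Corollary 4.1, Theorems 4.1 and 4.2], [2, Theorem 4]). *With $\operatorname{clm}$ denoting the calmness modulus,*

$$\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)=\max_{x\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}(\bar\pi,x)=\max_{D\in\mathcal M_{\bar\pi}}\sup_z\frac{d(z,S)}{f_D(z)}.$$

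The last supremum is the Hoffman modulus of the mapping called $\mathcal L_D$ in [1]. That mapping has a convex graph, so by [2] its Hoffman modulus is the supremum of its calmness moduli.

### 2.2. Two hard problems

An algorithm *approximates $\kappa$ within $\rho$* if it returns $\hat\kappa$ with $\hat\kappa\le\kappa\le\rho\hat\kappa$. We use freely the polynomial solvability of rational linear programs and the standard bounds on the size of their vertices [11].

The *zero-sum problem* has as input nonempty finite sets $V_1,\dots,V_k\subset\mathbb Z$, of total encoding length $N$. It asks whether $\sum_iv_i=0$ for some choice of $v_i\in V_i$.

**Theorem 2.2** (see [12, 13]). *The zero-sum problem is NP-hard. Under ETH, it cannot be solved in time $F(k)N^{o(k)}$ for any function $F$.*

The case $V_i=\{-w_i,w_i\}$ is Partition. Under ETH, Partition with $\nu$ numbers of $O(\nu)$ bits needs time $2^{\Omega(\nu)}$. Splitting the numbers into $k$ blocks and listing the signed sums of each block gives the second assertion.

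A *label cover* instance consists of a bipartite multigraph $(I,J,E)$ without isolated vertices, a finite alphabet $\Lambda$, and maps $\rho_e:\Lambda\to\Lambda$ for $e\in E$. A labelling $l$ of the vertices satisfies $e=(i,j)$ if $\rho_e(l_i)=l_j$. The *value* of the instance is the largest fraction of edges satisfied by one labelling.

**Theorem 2.3** ([14, 15]). *For every integer $k\ge2$, it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $1/k$.*

## 3. Point-based formulae for the Hoffman moduli

In this section the norm is arbitrary, and the only assumption is $S\ne\emptyset$. We first compute the backward error.

**Lemma 3.1.** *For every $z\in\mathbb R^n$,*

$$d\big(\bar\pi,(\mathcal F^{op})^{-1}(z)\big)=\min_{D\in\mathcal I}\max\{\delta_D,f_D(z)\},\qquad d\big(\bar b,(\mathcal F^{op}_{\bar c})^{-1}(z)\big)=\min_{D\in\mathcal M_{\bar c}}f_D(z).$$

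**Proof.** By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, $z\in\mathcal F^{op}(c,b)$ if and only if some $D\in\mathcal I$ satisfies

$$-c\in\operatorname{cone}\{a_t,\ t\in D\},\qquad Az\le b,\qquad a_t'z=b_t\quad(t\in D).$$

For fixed $D$, the conditions on $c$ and on $b$ are independent. The nearest admissible $c$ is at distance $\delta_D$ from $\bar c$. A nearest admissible $b$ has $b_t=a_t'z$ on $D$ and $b_t=\max\{\bar b_t,a_t'z\}$ elsewhere, so it is at distance $f_D(z)$ from $\bar b$.

If $c=\bar c$ is imposed, only sets with $\delta_D=0$ qualify. The minimal ones suffice because $f_D$ increases with $D$. ∎

Put

$$\kappa_D:=\sup_z\frac{d(z,S)}{\max\{\delta_D,f_D(z)\}}.$$

The denominator can vanish only at points of $S$. Lemma 3.1 and Theorem 2.1 give

$$\operatorname{Hof}\mathcal F^{op}(\bar\pi)=\max_{D\in\mathcal I}\kappa_D,\qquad \operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)=\max_{D\in\mathcal M_{\bar c}}\kappa_D,\qquad \operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\max_{D\in\mathcal M_{\bar\pi}}\kappa_D. \tag{3}$$

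If $D$ contains no member of $\mathcal M_{\bar\pi}$, the denominator of $\kappa_D$ vanishes nowhere, and $\kappa_D$ is not a local quantity. We handle this by treating the slacks as an additional coordinate. For $x\in S$ define

$$N(x):=\operatorname{cone}\{\bar c;\ a_t,\ t\in T(x)\},$$

$$\widehat C_D(x):=\operatorname{conv}\{(0_n,-\delta_D);\ (a_t,s_t(x)),\ t\in T;\ -(a_t,s_t(x)),\ t\in D\},$$

$$C_D(x):=\{u\in\mathbb R^n:(u,\sigma)\in\widehat C_D(x)\text{ for some }\sigma\le0\}.$$

**Lemma 3.2.** *For every $D\subset T$,*

$$\kappa_D=\max_{x\in\mathcal E^{op}(\bar\pi)}d_*\big(0_n,N(x)\setminus C_D(x)\big)^{-1}.$$

**Proof.** A linear form $u$ that is bounded above on $S$ attains its maximum at a point of $\mathcal E^{op}(\bar\pi)$. By Farkas' lemma, it does so at $x$ exactly when $u\in N(x)$. The duality formula for the distance to a convex set therefore reads

$$d(z,S)=\max_{x\in\mathcal E^{op}(\bar\pi)}\max\{u'(z-x):u\in N(x),\ \|u\|_*\le1\}.$$

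Hence $\kappa_D$ is the supremum, over these pairs $(x,u)$, of

$$\gamma_x(u):=\sup\{u'(z-x)/\mu:\ \mu>0,\ \mu\ge\delta_D,\ \mu\ge f_D(z)\}.$$

Substitute $h=(z-x)/\mu$ and $\tau=1/\mu$. Then $\gamma_x(u)$ is the supremum of $u'h$ subject to

$$a_t'h-\tau s_t(x)\le1\ \ (t\in T),\qquad \tau s_t(x)-a_t'h\le1\ \ (t\in D),\qquad \tau\delta_D\le1,\qquad\tau\ge0. \tag{4}$$

Admitting $\tau=0$ does not change the supremum, because (4) defines a convex set containing $(0_n,\tau)$ for small $\tau>0$.

By linear programming duality, $\gamma_x(u)$ is the infimum of $\omega+\sum_{T}\alpha_t+\sum_D\beta_t$ over all $\omega,\alpha_t,\beta_t\ge0$ with

$$\sum_T\alpha_ta_t-\sum_D\beta_ta_t=u,\qquad \sum_T\alpha_ts_t(x)-\sum_D\beta_ts_t(x)-\omega\delta_D\le0.$$

The infimum is attained when finite, and $\omega$ may always be increased. Thus $\gamma_x(u)\le1$ if and only if $u\in C_D(x)$. Since $\gamma_x$ is positively homogeneous and $N(x)$ is a cone, the supremum of $\gamma_x$ over $\{u\in N(x):\|u\|_*\le1\}$ is $d_*(0_n,N(x)\setminus C_D(x))^{-1}$. ∎

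Combining (3) with Lemma 3.2 answers the question of [1].

**Theorem 3.1.** *For every $\bar\pi\in\operatorname{dom}\mathcal F^{op}$,*

$$\operatorname{Hof}\mathcal F^{op}(\bar\pi)=\max_{x\in\mathcal E^{op}(\bar\pi)}\ \max_{D\in\mathcal I}\ d_*\big(0_n,N(x)\setminus C_D(x)\big)^{-1}.$$

*Replacing $\mathcal I$ by $\mathcal M_{\bar c}$ gives $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)$. Replacing it by $\mathcal M_{\bar\pi}$ gives $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$.*

A primal version is convenient for evaluation. The polyhedron

$$P_D:=\{(z,\mu)\in X\times\mathbb R:\ \mu\ge\delta_D,\ \mu\ge f_D(z)\}$$

is nonempty and contains no line.

**Proposition 3.1.** *The number $\kappa_D$ is the largest of the ratios $d(z,S)/\mu$ at the extreme points $(z,\mu)$ of $P_D$ and $d(h,S_\infty)/\nu$ at its extreme directions $(h,\nu)$.*

**Proof.** Both $f_D$ and $d(\cdot,S)$ are invariant under $\ker A$. So $\kappa_D$ is the infimum of the constants $\kappa\ge0$ for which $d(z,S)\le\kappa\mu$ on $P_D$.

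As $S$ is the sum of $S_\infty$ and a polytope, $d(z+\theta h,S)/\theta\to d(h,S_\infty)$ when $\theta\to\infty$. Every such $\kappa$ therefore dominates all the listed ratios.

Conversely, write a point of $P_D$ as a convex combination $\sum\alpha_i(z^i,\mu_i)$ of extreme points plus a nonnegative combination $\sum\beta_j(h^j,\nu_j)$ of extreme directions. Its first component $z$ satisfies

$$d(z,S)\le\sum\alpha_i\,d(z^i,S)+\sum\beta_j\,d(h^j,S_\infty).$$

Hence any finite $\kappa$ dominating the ratios is admissible. ∎

**Corollary 3.1.** *Consider the condition*

$$Ah\le0\ \Longrightarrow\ \bar c'h=0. \tag{5}$$

(i) *$\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)$ is finite. Each of $\operatorname{Hof}\mathcal F^{op}(\bar\pi)$ and $\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)$ is finite if and only if (5) holds.*

(ii) *Under (5),*

$$\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)=\max_{x\in\mathcal E(\bar b)}d(x,S)/\delta_{T(x)}.$$

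(iii) *For rational data of encoding length $L$ and the maximum norm, these three moduli and $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ can be computed exactly in time $(m+1)^{O(n)}L^{O(1)}$.*

**Proof.** (i) A point $(z,0)\in P_D$ has $z\in S$. A recession direction $(h,0)$ of $P_D$ satisfies $Ah\le0$ and $a_t'h=0$ on $D$, so $h\in S_\infty$ whenever $\delta_D=0$ or (5) holds. In these cases $\kappa_D$ is finite by Proposition 3.1. Also $\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)\le\operatorname{Hof}\mathcal F^{op}(\bar\pi)$.

If $h$ violates (5) and $x\in S$, the points $x+\theta h$, $\theta\ge0$, are all optimal for $(0_n,\bar b)$, while their distance to $S$ is unbounded.

(ii) Under objective perturbations, the backward error of $z$ is $\delta_{T(z)}$ if $z$ is feasible, and $+\infty$ otherwise. A feasible $z$ is a convex combination of points $x\in\mathcal E(\bar b)$ with $T(x)\supset T(z)$, plus a recession direction of $\mathcal F(\bar b)$. That direction lies in $S_\infty$ by (5). Hence one of these points has $d(x,S)\ge d(z,S)$, and it has $\delta_{T(x)}\le\delta_{T(z)}$.

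(iii) There are at most $(m+1)^n$ sets in $\mathcal I$ and points in $\mathcal E(\bar b)$. Each $P_D$ is described by at most $2m+1$ inequalities in dimension at most $n+1$. All the distances involved are values of linear programs. ∎

**Example 3.1** ([1, Example 5.1] revisited). In the Euclidean plane take

$$a_1=(1,0)',\quad a_2=(0,1)',\quad a_3=(1,1)',\quad a_4=(-\tfrac12,\tfrac12)',\quad \bar c=(-1,-1)',\quad\bar b=(-1,-1,-1,1)'.$$

Then $S=\{(-1,-1)'\}$, the slacks are $(0,0,1,1)$, and $\mathcal M_{\bar c}=\{\{1,2\},\{3\},\{1,4\}\}$. Since $S$ is a singleton, $\kappa_D$ is the maximum of $\|h\|$ subject to (4).

The three maxima are $\sqrt2$, $\sqrt5$ and $\sqrt{10}$. They are attained with $\tau=0$ at $(1,-1)'$, $(1,-2)'$ and $(-1,-3)'$, respectively. So the lower bound $\sqrt{10}$ found in [1] is the exact value of $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)$. The direction $(-1,-1)'$ violates (5), so $\operatorname{Hof}\mathcal F^{op}(\bar\pi)=+\infty$.

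## 4. Inapproximability under RHS and canonical perturbations

From now on $\|\cdot\|$ is the maximum norm, so that $\|\cdot\|_*=\|\cdot\|_1$.

We shall minimize, over a cone, a sum of maxima of linear forms with slopes of a very small order $\eta$. A unit RHS perturbation can select one form in each maximum throughout a region of diameter about $1/\eta$. The solution stays near the origin if every selection increases along the cone, and otherwise it can travel far. This is a polyhedral containment question, of a kind shown to be hard by Freund and Orlin [16]. We need a version that withstands perturbations of all the constraints at once.

Let $V_1,\dots,V_k$ be a zero-sum instance, and let $U:=\max\{1;\ |v|,\ v\in\bigcup_iV_i\}$. Fix any $v_i^\circ\in V_i$ and put $\sigma:=\sum_iv_i^\circ$. If $\sigma=0$, the instance is solved. Otherwise we may assume $\sigma\ge1$, after changing all signs if necessary.

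The variables are $x=(z,y)$, with $z=(r,p,q)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ and $y\in\mathbb R^k$. For $v\in V_i$ put

$$e_{iv}(z):=p_i-vr,\qquad g_{iv}(z):=q_i-2vp_i+v^2r.$$

Given $0<\eta\le1$, consider (1) with objective $\bar c'x=\sum_iy_i-\eta r/4$ and with the following left-hand sides, for all $i$, all $v\in V_i$ and both signs:

$$\text{(a)}\ \ \eta g_{iv}(z)-y_i,\qquad\text{(b)}\ \ \pm e_{iv}(z)-g_{iv}(z),\qquad\text{(c)}\ \ \pm\sum_ip_i-\frac r2. \tag{6}$$

Let $B$ consist of the rows (a) and (b) with $v=v_i^\circ$, together with the row (c) with the plus sign. Thus $|B|=3k+1$. Let $\tilde b$ equal $0$ on $B$ and $1$ elsewhere, and put $M:=10^5k^3U^{10}$.

**Lemma 4.1.** *The submatrix $A_B$ is invertible, with $\|A_B^{-1}\|\le15kU^2$. The vector $-\bar c$ is a combination of its rows with all coefficients at least $\eta/(4kU)$. In particular, the origin is the unique optimal solution for both $b=0$ and $b=\tilde b$.*

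**Proof.** Write $e_i,g_i$ for the forms with $v=v_i^\circ$, and note that

$$\sum_ip_i-\frac r2=\sum_ie_i+\Big(\sigma-\frac12\Big)r. \tag{7}$$

If $\|A_Bx\|_\infty\le1$, then $|e_i|,|g_i|\le1$ and $|y_i|\le2$. Identity (7) gives $|r|\le4k$. Hence $|p_i|\le5kU$ and $|q_i|\le15kU^2$, which proves the first assertion.

Let $\theta:=1/(4\sigma-2)$, so that $1/(4kU)\le\theta\le1/2$. Within $B$, give weight $1$ to the rows (a), weights $\eta(1\mp\theta)/2$ to the rows (b), and weight $\eta\theta$ to the row (c). By (7), the weighted sum is $-\sum_iy_i+\eta r/4$. The last assertion follows from complementary slackness. ∎

**Lemma 4.2.** *Suppose that no choice sums to zero, and let $b^\circ\in\{0,\tilde b\}$. Then $\|x\|\le\frac M2\|b-b^\circ\|_\infty$ for all $b$ and all $x\in\mathcal F^{op}_{\bar c}(b)$.*

**Proof.** Let $Q$ be the cone of those $z$ at which all the forms (b) and (c) are nonpositive. For a choice $v=(v_i)$ put

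$$G_v:=\sum_ig_{iv_i},\qquad \ell_v:=G_v-r/4.$$

On $Q$ we have $r\ge0$ and $g_{iv_i}\ge|e_{iv_i}|$. Since $\sum_iv_i$ is a nonzero integer,

$$r\le\Big|\sum_iv_i\Big|\,r=\Big|\sum_ip_i-\sum_ie_{iv_i}\Big|\le\frac r2+G_v.$$

Thus $r\le2G_v$, and then $|p_i|\le3UG_v$ and $|q_i|\le9U^2G_v$. As $\ell_v\ge G_v/2$, we obtain

$$\|z\|\le18U^2\,\ell_v(z)\qquad\text{for all }z\in Q\text{ and all choices }v. \tag{8}$$

Now let $\|b\|_\infty\le1$, and let $(z,y)$ be optimal for $b$. Write $b_{iv}$ for the right-hand sides of (a). Then $y_i=\max_{v\in V_i}(\eta g_{iv}(z)-b_{iv})$, and $z$ minimizes

$$\varphi(z):=\sum_i\max_{v\in V_i}\big(\eta g_{iv}(z)-b_{iv}\big)-\frac{\eta r}4$$

subject to the constraints (b) and (c).

Let $\hat z$ be given by $r=2$, $p_i=0$ and $q_i=1$. Because $|v|\le v^2$ for integers, all the forms (b) and (c) are at most $-1$ at $\hat z$. So $\hat z$ is feasible for this minimization, and $z+\hat z\in Q$.

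Take a choice $v$ attaining the maxima in $\varphi(\hat z)$. Then

$$\eta\,\ell_v(z-\hat z)\le\varphi(z)-\varphi(\hat z)\le0,$$

so $\ell_v(z+\hat z)\le2\ell_v(\hat z)\le6kU^2$. By (8), $\|z\|\le110kU^4$. It follows that $|y_i|\le4U^2\|z\|+1\le441kU^6$. Positive homogeneity now gives

$$\|x\|\le441kU^6\|b\|_\infty\qquad\text{for all }b\text{ and all }x\in\mathcal F^{op}_{\bar c}(b). \tag{9}$$

This settles the case $b^\circ=0$.

For $b^\circ=\tilde b$, put $\mu:=\|b-\tilde b\|_\infty$. Every row in (6) has $\ell_1$ norm at most $6kU^2$. If $91k^2U^4\mu\le1$, the point $A_B^{-1}b_B$ has norm at most $15kU^2\mu$, and the rows outside $B$ take values at most $90k^2U^4\mu\le1-\mu$ there. This point is therefore feasible, and by Lemma 4.1 it is the unique optimal solution. Otherwise $\|b\|_\infty\le1+\mu\le92k^2U^4\mu$, and (9) gives the claim because $441\cdot92<10^5/2$. ∎

**Lemma 4.3.** *Suppose that some choice sums to zero. Then there are $b^*\in[0,1]^m$ and $x^*\in\mathcal F(b^*)$ with $\|x^*\|\le1/\eta$ such that*

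$$x\in\mathcal F(b^*),\quad\bar c'x\le\bar c'x^*\quad\Longrightarrow\quad\|x\|\ge\frac1{4U^2\eta}.$$

**Proof.** Let $\sum_iv_i^*=0$. Put $b^*=1$ in the rows (a) with $v\ne v_i^*$, and $b^*=0$ in all other rows.

Let $z^*$ be given by $r=1$, $p_i=v_i^*$ and $q_i=(v_i^*)^2$. Then $e_{iv}(z^*)=v_i^*-v$ and $g_{iv}(z^*)=(v_i^*-v)^2\le4U^2$. Hence $x^*:=(z^*/(4U^2\eta),\,0_k)$ is feasible for $b^*$, and $\|x^*\|\le1/\eta$.

Every $x\in\mathcal F(b^*)$ satisfies $y_i\ge\eta g_{iv_i^*}(z)\ge0$. So $\bar c'x\le\bar c'x^*$ forces $r\ge1/(4U^2\eta)$. ∎

Call $\bar\pi$ *nondegenerate* if it has an optimal solution with exactly $n$ active constraints, which are linearly independent and have positive multipliers. This basis then gives the unique solution for all nearby parameters, so $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ is the norm of its inverse.

**Theorem 4.1.** *Fix $\varepsilon\in\,]0,1[$. Consider rational programs of encoding length $L$, with the maximum norm on $\mathbb R^n$.*

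(i) *Among nondegenerate programs with a bounded feasible set, it is NP-hard to distinguish*

$$\operatorname{Hof}\mathcal F^{op}(\bar\pi)=\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)=\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$$

*from*

$$\operatorname{Hof}\mathcal F^{op}(\bar\pi)=\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)>2^{L^{1-\varepsilon}}\operatorname{Lipusc}\mathcal F^{op}(\bar\pi).$$

(ii) *Among programs with a Slater point and a unique optimal solution $\bar x$, it is NP-hard to approximate $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\operatorname{clm}\mathcal F^{op}(\bar\pi,\bar x)$ within $2^{L^{1-\varepsilon}}$.*

(iii) *Under ETH, neither task can be performed in time $F(n)L^{o(n)}$ for any function $F$.*

**Proof.** Take $\eta=2^{-K}$, with the integer $K$ chosen at the end, and put $R:=1/\eta$.

*The instance for (ii).* Use (6) with $\bar b=0$. The solution is unique by Lemma 4.1, and $(\hat z,y)$ is a Slater point when all $y_i$ are large. Positive homogeneity and Theorem 2.1 give $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\operatorname{Hof}\mathcal F^{op}_{\bar c}(0)$. By Lemmas 4.2 and 4.3, this number is at most $M$ if no choice sums to zero, and at least $R/(4U^2)$ otherwise.

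*The instance for (i).* Start from (6) with right-hand side $\tilde b$. Add a variable $\xi$ with cost $1$, and the constraints

$$\pm x_j\le R\ \ \text{for all }j,\qquad -\xi/M\le0,\qquad \xi\le R. \tag{10}$$

The resulting program has $n=3k+2$ variables and a bounded feasible set, and it is nondegenerate with solution $0_n$. Its basis is block diagonal, so Lemma 4.1 gives $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=M$. For every right-hand side, the program separates into a problem in $x$ and a problem in $\xi$.

If some choice sums to zero, the point $x^*$ of Lemma 4.3 satisfies the box constraints in (10), and $\|b^*-\tilde b\|_\infty\le1$. Hence $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)\ge R/(4U^2)$.

Suppose that no choice sums to zero, and let $(x,\xi)$ be optimal after an RHS perturbation of norm $\mu$. The lower bound on $\xi$ is active, so $|\xi|\le M\mu$. If $R+\mu\le M\mu$, the box gives $\|x\|\le M\mu$. Otherwise $R-\mu>M\mu/2$. The perturbed problem in $x$ without the box is feasible and dual feasible, and by Lemma 4.2 all its optimal solutions satisfy the perturbed box. The box therefore does not change the optimal set, and $\|x\|\le M\mu/2$. Since $\operatorname{Hof}\ge\operatorname{Lipusc}$, we conclude that $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)=M$.

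We now rescale the objective so that the two Hoffman moduli agree. If $\delta_D>0$, Farkas' lemma shows that the system

$$a_t'h\le0\ \ (t\in D),\qquad\bar c'h\le-1$$

is consistent. After multiplication by $4MR$, its data are integers bounded by $W:=12MU^2R$. By Cramer's rule it has a solution with $\|h\|\le(nW)^n$. For all $\lambda_t\ge0$ we have $(\bar c+\sum_D\lambda_ta_t)'h\le-1$, and so $\delta_D\ge(nW)^{-n}$.

Multiply $\bar c$ by $R(nW)^n$. This changes neither $\mathcal F^{op}_{\bar c}$ nor $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$, and every positive $\delta_D$ becomes at least $R$. For such a set $D$ and any point $(x,\xi)$, put $\mu:=\max\{\delta_D,f_D(x,\xi)\}\ge R$. The constraints (10) are violated by at most $\mu$, so $\|x\|\le2\mu$ and $-M\mu\le\xi\le2\mu$. Thus $\kappa_D\le M$. Every set with $\delta_D=0$ contains a member of $\mathcal M_{\bar c}$, so (3) gives $\operatorname{Hof}\mathcal F^{op}(\bar\pi)=\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)$ in both cases.

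*The choice of $K$.* Let $N\ge2$ be the length of the zero-sum instance. There is an absolute constant $C$ such that $\log_2(4U^2M)\le N^C$ and such that both programs have $L\le N^CK$. Take $K=N^j$, with $j$ depending only on $\varepsilon$ and so large that $K^\varepsilon\ge4N^C$. Then $N^C\le K/4$ and $L^{1-\varepsilon}\le K/4$. The ratio between the two cases is therefore at least

$$\frac R{4U^2M}\ge2^{K-N^C}>2^{L^{1-\varepsilon}}. \tag{11}$$

Both constructions take polynomial time and have $n\le3k+2$. All three assertions now follow from Theorem 2.2. ∎

**Remark 4.1.** Passing to another $\ell_p$ norm changes each modulus by a factor of at most $n^2$. The inapproximability in Theorem 4.1 therefore holds for all these norms.

For the modulus of [1], we can identify the quantity that governs the loss. Suppose that $S=\{\bar x\}$ and that a Slater point exists. Define the sharpness and its normalized inverse by

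$$\alpha:=\min\{\bar c'h:\ \|h\|=1,\ a_t'h\le0\ (t\in T(\bar x))\}>0,\qquad\chi:=\|\bar c\|_*/\alpha.$$

The upper bound below adapts the classical derivation of Lipschitz estimates from strong uniqueness in Chebyshev approximation [17].

**Proposition 4.1.** *Under these assumptions, let $h^\circ$ minimize $\bar c'h$ subject to $a_t'h\le-1$, $t\in T(\bar x)$. Then*

$$\|h^\circ\|\le\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)\le(1+2\chi)\|h^\circ\|.$$

*For each fixed $\varepsilon\in\,]0,1[$, approximation within $\chi^{1-\varepsilon}$ is NP-hard on this class of programs.*

**Proof.** Let $\|d\|_\infty\le1$, and let $h$ minimize $\bar c'h$ subject to $a_t'h\le d_t$, $t\in T(\bar x)$. The point $h^\circ$ is feasible for this problem, and $a_t'(h+h^\circ)\le0$ on $T(\bar x)$. Therefore

$$\alpha\|h+h^\circ\|\le\bar c'(h+h^\circ)\le2\bar c'h^\circ\le2\|\bar c\|_*\|h^\circ\|,$$

and $\|h\|\le(1+2\chi)\|h^\circ\|$. By homogeneity, this bound shows that the constraints outside $T(\bar x)$ do not affect the optimal set for $b$ near $\bar b$. So $\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)$ is the supremum of $\|h\|$ over all such $d$ and $h$. Since $h^\circ$ is one of these points, both inequalities follow.

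For the instance of Theorem 4.1(ii), Lemma 4.1 gives $\alpha\ge\eta/(60k^2U^3)$. Also $\|\bar c\|_1\le2k$, so $\chi\le MR\le2^{K+N^C}$. If $j$ is taken so large that also $\varepsilon K>2N^C$, the ratio in (11) exceeds $\chi^{1-\varepsilon}$. ∎

## 5. The threshold 2 under objective perturbations

Suppose that $S=\{\bar x\}$, and write $\kappa:=\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)$. By Corollary 3.1, $\kappa=+\infty$ if $\mathcal F(\bar b)$ is unbounded. Clearly $\kappa=0$ if $\mathcal F(\bar b)=\{\bar x\}$. Both cases can be recognized in polynomial time, so we exclude them and put

$$\Gamma:=\sup_{x\in\mathcal F(\bar b)\setminus\{\bar x\}}\frac{\|x-\bar x\|^2}{\bar c'(x-\bar x)}.$$

For each of the $2n$ signed coordinate vectors $u$, let

$$\phi_u(r):=\min\{\bar c'(x-\bar x):\ x\in\mathcal F(\bar b),\ u'(x-\bar x)=r\}.$$

This function is convex and piecewise linear on a compact interval, and it vanishes only at $r=0$. Moreover, $\Gamma=\max_u\sup_{r>0}r^2/\phi_u(r)$.

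The next lemma is an instance of the known equivalence between quadratic growth and metric subregularity of the subdifferential [18, 19]. We include the proof because the constants matter.

**Lemma 5.1.** $\Gamma/2\le\kappa\le\Gamma$.

**Proof.** If $x\in\mathcal F^{op}_{\bar b}(c)$, then

$$\bar c'(x-\bar x)\le(\bar c-c)'(x-\bar x)\le\|c-\bar c\|_1\|x-\bar x\|.$$

This gives $\kappa\le\Gamma$.

Let $\phi_u$ be differentiable at an interior point $r>0$ of its domain, with slope $\lambda>0$, and let $x$ attain $\phi_u(r)$. By convexity, $x$ is optimal for the objective $\bar c-\lambda u$. Hence $r\le\|x-\bar x\|\le\kappa\lambda$. Integrating gives $r^2/2\le\kappa\phi_u(r)$, so $\Gamma\le2\kappa$. ∎

Unless P = NP, no polynomial algorithm can improve on this comparison by a constant factor. The proof uses the standard bilinear form of the value of a two-prover game (cf. [20]). We hide it beneath a piecewise linear parabola, whose chord from the origin has about half the slope of the tangent at its end.

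**Theorem 5.1.** *Fix $\varepsilon\in\,]0,1[$. Consider rational programs with a unique optimal solution, with the maximum norm on $\mathbb R^n$.*

(i) *$\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)$ can be approximated within $2+\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.*

(ii) *It is NP-hard to distinguish $\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)\le1$ from $\operatorname{Hof}\mathcal F^{op}_{\bar b}(\bar c)>2-\varepsilon$, even when $\mathcal F(\bar b)\subset[0,1]^n$.*

**Proof.** (i) The positive breakpoints of $\phi_u$, including the right endpoint of its domain, are values of $u'(x-\bar x)$ at vertices. They therefore lie in $[2^{-P},2^P]$, for an integer $P$ polynomial in $L$. The function $r^2/\phi_u(r)$ increases on the first linear piece, so its supremum is attained in that interval.

Since $r/\phi_u(r)$ is nonincreasing, decreasing $r$ by a factor of at most $1+\varepsilon/2$ decreases $r^2/\phi_u(r)$ by at most the same factor. Put $H:=\lceil2/\varepsilon\rceil$. By linear programming, evaluate each $\phi_u$ at the points $2^i(1+j/H)$, for $|i|\le P$ and $0\le j<H$. The largest ratio $\hat\Gamma$ found satisfies $\hat\Gamma\le\Gamma\le(1+\varepsilon/2)\hat\Gamma$. By Lemma 5.1, $\hat\Gamma/2$ approximates $\kappa$ within $2+\varepsilon$.

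(ii) Choose an integer $k\ge2$ with $2k/(k+1)>2-\varepsilon$. On $[0,1]$ define

$$\psi(r):=\max_{\nu=1,\dots,k}\Big(\frac{\nu r}k-\frac{\nu(\nu-1)}{2k^2}\Big),\qquad\beta:=\psi(1)=\frac{k+1}{2k}<1.$$

Then $r/k\le\psi(r)\le r$. For $r>0$, the left derivative of $\psi$ is $\lambda(r):=\lceil kr\rceil/k\in[r,1]$.

Given a label cover instance, put $\omega_j:=\deg(j)/|E|$ for $j\in J$, so that $\sum_j\omega_j=1$. Consider the following program in the variables $r$, $p_{il}$, $q_{jl}$ and $w_j$, where $i\in I$, $j\in J$ and $l\in\Lambda$:

$$\begin{aligned}
\text{minimize}\quad&\sum_jw_j\\
\text{subject to}\quad&0\le r\le1,\qquad p_{il}\ge0,\qquad\sum_lp_{il}\le r,\\
&0\le q_{jl}\le\frac1{\deg(j)}\sum_{e=(i,j)\in E}\ \sum_{a\in\rho_e^{-1}(l)}p_{ia},\\
&w_j\ge\beta\omega_jq_{jl},\qquad\psi(r)\le\sum_jw_j\le1.
\end{aligned}$$

All feasible points lie in the unit cube and satisfy $p_{il},q_{jl}\le r$. Since $\sum_jw_j\ge r/k$, the origin is the unique optimal solution.

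*Suppose that a labelling $l$ satisfies every edge.* The perturbed objective

$$\sum_j\big(w_j-\beta\omega_jq_{jl_j}\big)$$

is at distance $\beta$ from the nominal one, and it is nonnegative on the feasible set. Take $r=1$, let $p$ and $q$ be the indicator vectors of the labelling, and put $w_j=\beta\omega_j$. This point is feasible, has norm $1$, and makes the perturbed objective vanish. Hence $\kappa\ge1/\beta>2-\varepsilon$.

*Suppose that the value is at most $1/k$.* Let $x=(r,p,q,w)\ne0$ be optimal for some objective $c$. We must show that $\|c-\bar c\|_1\ge\|x\|$.

For each $j$, choose $l_j$ maximizing $q_{jl}$. Let $n_{ia}$ be the number of edges $e=(i,j)$ at $i$ with $\rho_e(a)=l_j$. Then

$$\sum_j\omega_jq_{jl_j}\le\frac1{|E|}\sum_i\sum_an_{ia}p_{ia}\le\frac r{|E|}\sum_i\max_an_{ia}\le\frac rk,$$

because $\sum_i\max_an_{ia}$ counts the edges satisfied by a single labelling. It follows that

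$$\sum_j\beta\omega_jq_{jl_j}<\sum_jw_j.$$

Indeed, if $r>0$, the left side is at most $\beta r/k<\psi(r)$. If $r=0$, then $p=0$, $q=0$ and $w\ne0$. So there is an index $j_0$ such that $w_{j_0}>\beta\omega_{j_0}q_{j_0l}$ for every $l$.

Every feasible direction $h$ at $x$ satisfies $c'h\ge0$, and therefore

$$\|c-\bar c\|_1\|h\|\ge-\bar c'h. \tag{12}$$

*Case 1: $\sum_jw_j>\psi(r)$.* Decreasing $w_{j_0}$ alone is a feasible direction. Then (12) gives $\|c-\bar c\|_1\ge1\ge\|x\|$.

*Case 2: $\sum_jw_j=\psi(r)$.* Here $r>0$ and $\|x\|=r$. Let $h$ have components $(-r,-p,-q)$ in the first three groups of variables, $-r\lambda(r)$ in $w_{j_0}$, and $0$ in the other $w_j$. A small step along $h$ shrinks $(r,p,q)$ proportionally and preserves $\sum_jw_j=\psi(r)$. It keeps the lower bounds on $w_{j_0}$ slack and does not raise those on the other $w_j$. So $h$ is feasible. Since $\|h\|=r$ and $-\bar c'h=r\lambda(r)\ge r^2$, (12) gives $\|c-\bar c\|_1\ge r=\|x\|$.

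Thus $\kappa\le1$, and Theorem 2.3 completes the proof. ∎

## 6. Conclusions and perspectives

The Hoffman moduli under RHS and canonical perturbations obey the same extreme point formula as the modulus of [1], once the slacks are recorded and index sets that are not optimal at the nominal parameter are admitted. Under ETH, no algorithm evaluates these moduli in time $F(n)L^{o(n)}$, even if an almost exponential error is tolerated.

For a unique solution and the maximum norm, the two parts of a canonical perturbation behave very differently. The response to the objective is determined by quadratic growth up to a factor $2$, and this factor is the exact threshold for polynomial algorithms unless P = NP. The response to the right-hand side admits no comparable estimate.

Several questions remain. Theorem 5.1 uses both uniqueness and the maximum norm, and we have not determined the best factor for the Euclidean norm. Corollary 3.1 and Theorem 4.1 fix the exponent of the running time only up to a constant multiple of $n$. Finally, the enumeration in Section 3 relies on $T$ being finite, so the semi-infinite setting of [2] would need a separate treatment.

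## References

[1] Camacho J, Cánovas MJ, Parra J. Lipschitz upper semicontinuity in linear optimization via local directional convexity. Optimization. 2023;72(8):2091–2108.

[2] Camacho J, Cánovas MJ, Parra J. From calmness to Hoffman constants for linear semi-infinite inequality systems. SIAM J Optim. 2022;32:2859–2878. Theorem numbers refer to arXiv:2107.10000v2.

[3] Camacho J, Cánovas MJ, Gfrerer H, Parra J. Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034.

[4] Camacho J. Bridging local and semilocal stability: a topological approach. arXiv:2603.10542.

[5] Cánovas MJ, Henrion R, López MA, Parra J. Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J Optim Theory Appl. 2016;169(3):925–952.

[6] Khachiyan L. On the complexity of approximating extremal determinants in matrices. J Complexity. 1995;11:138–153.

[7] Tunçel L. Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard. Math Program. 1999;86:219–223.

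[8] Peña J, Vera JC, Zuluaga LF. New characterizations of Hoffman constants for systems of linear constraints. Math Program. 2021;187:79–109.

[9] Hladík M. Linear programming sensitivity measured by the optimal value worst-case analysis. arXiv:2307.06733.

[10] Wei Z, Théra M, Yao JC. Complexity of error bounds for systems of linear inequalities. arXiv:2509.20814.

[11] Schrijver A. Theory of linear and integer programming. Chichester: Wiley; 1986.

[12] Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? J Comput Syst Sci. 2001;63:512–530.

[13] Pătraşcu M, Williams R. On the possibility of faster SAT algorithms. In: Proceedings of SODA; 2010. p. 1065–1075.

[14] Arora S, Lund C, Motwani R, Sudan M, Szegedy M. Proof verification and the hardness of approximation problems. J ACM. 1998;45:501–555.

[15] Raz R. A parallel repetition theorem. SIAM J Comput. 1998;27:763–803.

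[16] Freund RM, Orlin JB. On the complexity of four polyhedral set containment problems. Math Program. 1985;33:139–145.

[17] Cheney EW. Introduction to approximation theory. New York: McGraw-Hill; 1966.

[18] Aragón Artacho FJ, Geoffroy MH. Characterization of metric regularity of subdifferentials. J Convex Anal. 2008;15:365–380.

[19] Drusvyatskiy D, Mordukhovich BS, Nghia TTA. Second-order growth, tilt stability, and metric regularity of the subdifferential. J Convex Anal. 2014;21:1165–1192.

[20] Bellare M, Rogaway P. The complexity of approximating a nonlinear program. Math Program. 1995;69:429–441.
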